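# Optimal Gradient Descent Schedules Are Silver at Almost Every Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal rate of gradient descent (GD) with predetermined stepsizes on smooth convex functions is $\Theta(n^{-p})$, where $p=\log_2(1+\sqrt2)$, and the silver schedule attains it. We prove an inverse theorem: the silver pattern is necessary for this rate. Every nonnegative schedule with error $O(n^{-p})$ contains approximate copies of the silver schedule at all but $O(1)$ of its $\Theta(\log n)$ scales. At each of these scales it has as many copies as the silver schedule itself, up to a constant factor. If the error is $Mn^{-p}$, there are $O(\log 2M)$ exceptional scales, and this bound is sharp. An analogous theorem holds for anytime-optimal schedules.

## 1 Introduction

**Gradient descent** with a predetermined schedule $H=(h_1,\dots,h_n)$ generates the iterates
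$$x_{k+1}=x_k-h_k\nabla f(x_k).$$
With the smoothness constant normalized to one, the worst-case error of $H$ is
$$R_n(H):=\sup\frac{f(x_{n+1})-f(x^\star)}{\frac12\|x_1-x^\star\|^2}.$$
The supremum runs over all dimensions, convex $1$-smooth functions $f$, minimizers $x^\star$, and starting points $x_1\ne x^\star$. A non-anytime schedule may depend on $n$. An anytime schedule is one infinite sequence, judged through all its prefixes $H_n$. Throughout,
$$\rho=1+\sqrt2,\qquad p=\log_2\rho,\qquad \gamma=1/p,\qquad p'=2p/(1+p).$$

Let $\nu(i)$ be the exponent of $2$ in $i$. The silver schedule $h_i=1+\rho^{\nu(i)-1}$ has error $O(n^{-p})$ when $n+1$ is a power of two [AP25]. Concatenating silver blocks gives the anytime rate $O(n^{-p'})$ [ZLDC25]. A sequence of lower bounds [TFZH26, MC26, YL26a, JCY26, YL26b, JH26] has shown that both rates are optimal.

These results identify the best rates, but they do not describe the schedules that attain them. Numerically optimized schedules look recursive [DVR24], and Grimmer, Shu and Wang conjectured that every minimax optimal schedule arises from their recursive composition rules [GSW25]. This paper asks whether that structure is forced. Could a schedule with a different branching pattern, a different ratio between its scales, or no recursion at all, also reach the optimal rate?

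### 1.1 Contribution

For nonnegative schedules the answer is no.

Fix $\xi\in(0,1/4)$ and an integer $d\ge2$. A run of consecutive entries of $H$ is a **$(\xi,d)$-silver window** if, for some $\sigma>0$,

- its $2^d-1$ largest entries, in chronological order, are within factors $1\pm\xi$ of $\sigma\rho^{\nu(1)},\dots,\sigma\rho^{\nu(2^d-1)}$, and
- its other entries are at most $\sigma/2$.

For $d=3$, the pattern is $\sigma\cdot(1,\rho,1,\rho^2,1,\rho,1)$. The **height** of a window is its largest entry. The logarithmic measure of a set $E$ is $\int_E d\theta/\theta$.

**Theorem 1.1.** *There are $c,C>0$, depending only on $\xi$ and $d$, with the following property. Let $n\ge1$, $M\ge1$ and $H\in[0,\infty)^n$ satisfy*
$$R_n(H)\le Mn^{-p}.$$
*Then, for every $\theta\in[1,n^p]$ outside a set of logarithmic measure at most $C\log(2M)$, the schedule $H$ contains at least $c\,n\,(M\theta)^{-1/p}$ disjoint $(\xi,d)$-silver windows with heights in $[\theta,3\theta]$.*

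Call $n$ a record time if $h_n$ exceeds all earlier stepsizes.

**Theorem 1.2.** *Suppose that an infinite nonnegative schedule satisfies $R_n(H_n)\le Mn^{-p'}$ for all $n$. Then it has infinitely many record times, and there are $c,C>0$, depending only on $\xi,d,M$, such that the following holds at every sufficiently large record time $n$. For every $\theta\in[1,n^{p'/2}]$ outside a set of logarithmic measure at most $C$, the prefix $H_n$ contains at least $c\,n\,\theta^{-1/p}$ disjoint $(\xi,d)$-silver windows with heights in $[\theta,3\theta]$.*

Three points clarify the scope of Theorem 1.1.

1. It applies with $M=O(1)$ to the minimax optimal nonnegative schedules, which are unknown except at small horizons. These schedules contain the silver pattern, to any prescribed depth and accuracy, at all but boundedly many scales.
2. Its dependence on $M$ is optimal. Run the silver schedule for about $nM^{-1/p}$ steps and pad with zeros. The error is $O(Mn^{-p})$, about $\log M$ scales are empty, and only $O(n(M\theta)^{-1/p})$ entries exceed $\theta$.
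3. Avoiding the pattern costs a polynomial factor. If no window occurs on a fixed fraction of the scales, then $R_n(H)\ge n^{-p+c'}$ for some $c'>0$ and all large $n$.

The proof also gives a short derivation of the bound $R_n(H)=\Omega(n^{-p})$ of [JH26] for nonnegative schedules. We do not prove the exact finite-horizon conjecture of [GSW25], and we do not treat negative stepsizes.

Section 2 states four lemmas and deduces Theorem 1.1. Section 3 proves the three that concern only sequences, and Section 4 proves Theorem 1.2. Appendix A constructs the hard functions.

### 1.2 Related Work

**Recursive schedules.** The silver schedule is due to Altschuler and Parrilo [AP25]. Composition rules for arbitrary horizons appear in [GSW25, ZJ26], and optimization within the composed family is studied in [GSW25, LCJW26]. Our theorems assume no structure on the schedule.

**Lower bounds.** Ma and Chen [MC26] derived product-form lower bounds from Moreau envelopes of support functions. Ye and Liu [YL26a] sharpened their analysis and suggested that tight instances should mirror the hierarchy of the silver schedule. Jung, Cho and Yun [JCY26] introduced a chain of local functions, a recursion for the best selection of long steps, and an auxiliary terminal mass. Ye and Liu [YL26b] reached the silver exponent by bending the trajectory between selected steps. We use all of these devices. In particular, Lemma A.1 and the coupling of chains in Appendix A are adapted from [YL26b].

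**Stability.** The closest work is by Jeong and Hong [JH26], who prove the sharp rates for all real schedules. Their proof uses a stability estimate for one split near the silver proportions, and a nearly lossless trajectory on four consecutive intervals. Within their argument by contradiction, they also bound deviations from the silver proportions on each range of stepsizes $[e^s,e^{4s}]$. Lemmas 2.3 and A.2 below are counterparts of their two ingredients. Our four-block trajectory is exactly lossless, and Lemma 2.2 uses it to incur a loss only near a non-silver split. This yields a single bound on the deviations over all scales. To our knowledge, no inverse theorem of the above form has been proved before.

## 2 Technique overview

We arrange the long steps in a binary tree, bound $R_n(H)$ by a dynamic program on this tree, and show that the bound improves wherever the tree is not silver.

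Let $\delta_0\le1/100$ be the absolute constant of Lemma A.2. The other parameters are fixed in this order:

1. a small absolute constant $\eta$;
2. a small $\delta$, depending on $\xi$ and $d$;
3. small $t$ and $\varepsilon$;
4. a large $K$, and then a large $m_0\ge K/\delta$.

Constants $c,C$ may depend on all of them. Constants in $O(\cdot)$ are absolute.

**The tree of long steps.** Put $b_k=h_k/2$, and call a step long if $b_k\ge K+m_0$. A block is an interval $J=\{l,\dots,r\}$ of iterate indices, and its steps are $b_l,\dots,b_{r-1}$. Given $\lambda>0$, define
$$S_J=\sum_{k=l}^{r-1}b_k,\qquad T_J=K+S_J+\lambda\,\mathbf 1[n+1\in J].$$
The root is $\{1,\dots,n+1\}$. A block with no long step is a leaf. Any other node $I$ is split into a left child $I^-$ and a right child $I^+$ at its largest step $b_k$, with ties broken arbitrarily. Put $m_I=b_k-K$. Then
$$T_I=T_{I^-}+T_{I^+}+m_I,$$
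and $m_I$ does not increase down the tree.

An internal node $I$ is **weak** if $m_I<T_{I^+}/3$. It is **regular** if both children are internal, both ratios $m_{I^\pm}/m_I$ are within $\delta_0/2$ of $1/\rho$, and $T_J/m_I$ is within $\delta_0/2$ of $1$ for all four grandchildren $J$. A regular node and its children are not weak.

**Reduction to a dynamic program.** An ideal hard trajectory enters a block $J$ at distance $D$ from a minimizer and crosses it with slope $D/T_J$. The next long step $m$ then overshoots by $mD/T_J$. In logarithmic units, a block costs $\log T_J$ and a selected step earns $\log m$. Splitting $I$ therefore saves
$$s_I=\log\frac{m_IT_I}{T_{I^-}T_{I^+}}.$$
Define $V_I$ as the minimum of the options available at $I$:
$$
\begin{array}{lll}
\text{plain:}&\log T_I+\varepsilon,&\\
\text{split:}&V_{I^-}+V_{I^+}-\log m_I+\varepsilon\,\mathbf 1[I\text{ weak}],&\text{if $I$ is internal},\\
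\text{mixed:}&\log T_I-Ps_I-P'(s_{I^-}+s_{I^+}),&\text{if $I$ is regular}.
\end{array}
$$
In the last line we may choose any $P,P'$ with $|P-0.86|\le\delta_0$ and $|P'-0.37|\le\delta_0$.

The mixed value is an average of the ideal costs of five selections: no split, or a split of $I$ together with any subset of its children. In this average, $I$ is split with probability $P$ and each child with probability $P'$. Crucially, the mixed option carries no penalty $\varepsilon$.

**Lemma 2.1.** *For every $\varepsilon\in(0,1)$ there is $K\ge1$ such that, for all sufficiently large $m_0$, all $H\in[0,\infty)^n$ and all $\lambda>0$,*
$$R_n(H)\ge\lambda\exp(-2V_{\rm root}-2\varepsilon).$$

**Comparison with an explicit recursion.** Let $\psi(x)=x+\log x$. We define positive weights from the leaves upward, starting with $W_J=T_J$ at each leaf.

A node $I$ is **balanced** if it is internal and $|W_{I^\pm}/m_I-\rho|\le\delta$ for both children. It is **deep** if every node at depth $0,\dots,d$ in its subtree is balanced. At an internal node, define $W_I$ by
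$$
\psi\!\left(\frac{W_I}{m_I}\right)=\psi\!\left(\frac{W_{I^-}}{m_I}\right)+\psi\!\left(\frac{W_{I^+}}{m_I}\right)+1+\kappa_I,
\qquad
\kappa_I=\begin{cases}0,&I\text{ deep},\\20\varepsilon,&\text{otherwise}.\end{cases}
\tag{1}
$$
We have $\psi(\rho^2)=2\psi(\rho)+1$, and we take $\varepsilon\le\delta$. Hence
$$W_I/m_I=\rho^2+O(\delta)\quad\text{for balanced }I.\tag{2}$$

**Lemma 2.2.** *For every node $I$ and every $\theta\ge m_I$ (every $\theta>0$ if $I$ is a leaf),*
$$V_I\le\log W_I-\frac{T_I-W_I}{\theta}+7\varepsilon.\tag{3}$$

**Charging the non-silver scales.** The quantity $W^\gamma$ is subadditive at deep nodes. After a bounded correction, it satisfies a stronger inequality everywhere else.

**Lemma 2.3.** *There are numbers $Z_I\in[W_I^\gamma,2W_I^\gamma]$ such that every internal node satisfies*
$$
Z_I\le\sum_{J\in\{I^-,I^+\}}\omega_JZ_J,\qquad
\omega_J=\begin{cases}1,&I\text{ deep},\\ \min\{1,W_J/W_I\}^t,&\text{otherwise}.\end{cases}
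\tag{4}
$$

Thus every scale crossed outside the deep nodes discounts the leaves below it by a fixed factor. There are only $n+1$ iterates in the leaves, so a fast schedule can afford few such scales.

**Lemma 2.4.** *Let $\pi$ be a probability distribution on a family of disjoint nodes. Suppose that $B>0$ and $Y\in\mathbb R$ satisfy*
$$\pi(J)\le B^{-1}Z_J\min\{1,W_Je^{-Y}\}^t\tag{5}$$
*on this family. Suppose also that the last leaf $J_*$ has $T_{J_*}\ge2\lambda$ or $Z_{J_*}\le B/4$. Then $B\le Cn$. Moreover, for all $y\in[0,Y]$ outside a set of measure at most $C\log(Cn/B)$, the schedule contains at least $cBe^{-\gamma y}$ disjoint $(\xi,d)$-silver windows with heights in $[e^y/3,e^y]$.*

**Completing the proof of Theorem 1.1.** Write $R=R_n(H)$ and take $\lambda=c_0/R$ for a small absolute constant $c_0$. Lemma 2.1 and (3), with $\theta\to\infty$, give
$$W_{\rm root}\ge e^{-8\varepsilon}\sqrt{\lambda/R}\ge\frac{\sqrt{c_0}}{2R}.$$
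Let $\pi$ be the point mass at the root, and put $B=Z_{\rm root}$ and $Y=\log W_{\rm root}$. Then (5) holds. If $T_{J_*}<2\lambda$, then
$$Z_{J_*}/B\le2(4\sqrt{c_0})^\gamma\le1/4.$$
So Lemma 2.4 applies, with
$$B\ge cR^{-\gamma}\ge cnM^{-\gamma},\qquad Y\ge\log n^p-\log M-C.$$
Substituting $y=\log(3\theta)$ proves the theorem. The inequality $B\le Cn$ also gives $R\ge cn^{-p}$. ∎

## 3 Proof of the Non-Anytime Inverse Theorem

### 3.1 Comparison with an explicit recursion

*Proof of Lemma 2.2.* Put $u_I=T_I/W_I-1$ and $v_I=V_I-\log W_I$. Then (3) reads
$$v_I\le-W_Iu_I/\theta+7\varepsilon.$$
Since $\log(1+u)\le u$, the plain option gives
$$v_I\le u_I+\varepsilon.\tag{6}$$
Equation (1) and the identity $T_I=T_{I^-}+T_{I^+}+m_I$ give
$$\log\frac{W_{I^-}W_{I^+}}{m_IW_I}=D_I-\kappa_I,\qquad D_I:=\frac{W_{I^-}u_{I^-}+W_{I^+}u_{I^+}-W_Iu_I}{m_I}.$$
Hence the split option gives
$$v_I\le v_{I^-}+v_{I^+}+D_I-\kappa_I+\varepsilon\,\mathbf 1[I\text{ weak}].\tag{7}$$

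If $u_I\le0$, and in particular at a leaf, (3) follows from (6). If $u_I>0$, it suffices to prove (3) for $\theta=m_I$.

We strengthen the induction. Let $A=1+\rho^2=2(1+\rho)$, and define
$$\Gamma_I=\frac{u_I-v_I}{A},\qquad r_I=u_I-\frac{u_{I^-}+u_{I^+}}2,\qquad \tilde r_I=\frac{u_I-D_I-u_{I^-}-u_{I^+}}A.$$
Let $U_I=|u_I|+|u_{I^-}|+|u_{I^+}|$. By (2), a balanced node has $\tilde r_I=r_I+O(\delta)U_I$. In this notation the three options give
$$\Gamma_I\ge-\varepsilon/A,\tag{8}$$
$$\Gamma_I\ge\tilde r_I+\Gamma_{I^-}+\Gamma_{I^+}+(\kappa_I-\varepsilon\,\mathbf 1[I\text{ weak}])/A,\tag{9}$$
$$\Gamma_I\ge P\tilde r_I+P'(\tilde r_{I^-}+\tilde r_{I^+})\qquad\text{if $I$ is regular}.\tag{10}$$

To check (10), note that the ideal cost of each of the five selections is at most $\log W_I+u_I-A\sum\tilde r_J$, where the sum is over its split nodes. Now average. If $I$ has internal children but is not regular, each selection is still available through plain and split options, with penalties at most $7\varepsilon$. In that case (10) holds with an error of $7\varepsilon/A$.

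We prove (3) by induction from the leaves, together with the following claim. *If $I$ and both its children are balanced, then*
$$\Gamma_I\ge1.3\,u_I-0.37\,r_I+\eta\left(|u_I|+\tfrac14|u_{I^-}|+\tfrac14|u_{I^+}|\right).\tag{11}$$

**Case 1: $I$ is internal and not deep.** Apply (3) to both children with $\theta=m_I$ and substitute into (7). This gives $v_I\le-W_Iu_I/m_I-5\varepsilon$, which proves (3).

Now suppose that $I$ and its children are balanced. For a child $J$, inequality (3) says
$$\Gamma_J\ge\sigma u_J-7\varepsilon/A,\qquad\sigma=(1+W_J/\theta)/A.$$
By (2), every $\sigma\in[0.2,0.9]$ arises from some $\theta\ge m_J$. Insert these bounds into (9), where the $\varepsilon$ terms total at least $5\varepsilon/A$. Average the result with (8), using weights $q\in[0.9,1]$ and $1-q$. We obtain
$$\Gamma_I\ge q\,(r_I+\sigma_-u_{I^-}+\sigma_+u_{I^+})-O(\delta)U_I.$$
The coefficients of $(u_I,u_{I^-},u_{I^+})$ are $(q,\ q(\sigma_--\frac12),\ q(\sigma_+-\frac12))$. They can take any values within $0.02$ of $(0.93,0.185,0.185)$, which are the coefficients of $1.3u_I-0.37r_I$. Choose the deviations according to the signs of the $u$'s. This proves (11) for $\eta\le0.01$ and small $\delta$.

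**Case 2: $I$ is deep.** Since $d\ge2$, both children satisfy (11).

We first prove (3). For a child $J$, inequalities (8) and (9) give
$$\Gamma_J\ge r_J-O(\delta)U_J-3\varepsilon/A.$$
Average this bound with weight $0.37/2.6$, inequality (11) with weight $1/2.6$, and (8) with the remaining weight. For small $\delta$,
$$\Gamma_J\ge\tfrac12u_J+\tfrac{\eta}{20}U_J-3\varepsilon/A.$$
Therefore
$$v_J\le-\rho u_J-\tfrac{A\eta}{20}|u_J|+3\varepsilon\le-\frac{W_Ju_J}{m_I}+3\varepsilon.$$
Substitution into (7) proves (3).

We next prove (11). Take $q=\frac12+\eta$ if $u_I\ge0$, and $q=\frac12-\eta$ otherwise. Set
$$P=\frac{1.6q-0.37}{1-q},\qquad P'=\frac{0.37q}{1-q}.$$
These values are admissible for small $\eta$. Insert (11) for both children into (9), and average with (10) using weights $q$ and $1-q$. The terms $r_{I^\pm}$ cancel. Since $u_{I^-}+u_{I^+}=2(u_I-r_I)$, the remaining linear terms equal
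$$2.6q\,u_I-0.37r_I=1.3u_I-0.37r_I+2.6\eta|u_I|.$$
We also retain $q\eta|u_J|$ for each child $J$, and $q\eta|u_J|/4$ for each grandchild $J$.

Let $U$ be the sum of $|u_J|$ over $I$, its children and its grandchildren. The terms just listed exceed the right side of (11) by at least $\eta U/10$. After the $O(\delta)U$ errors, a surplus of $\eta U/20$ remains.

If $U\le\delta$, then (2) shows that $I$ is regular, and hence not weak. No $\varepsilon$ penalty occurs. If $U>\delta$, the penalties are at most $7\varepsilon/A$, which is less than $\eta\delta/20$ for small $\varepsilon$. In both cases (11) follows. ∎

### 3.2 Charging the non-silver scales

*Proof of Lemma 2.3.*

**Step 1. One split.** Let $a\le b$ be the weights of the children of $I$, and write $W,m,\kappa$ for $W_I,m_I,\kappa_I$. Let $w>0$ solve $w=a+b+m_*$, where $m_*=e^\kappa ab/w$. The right side of (1) equals
$$\psi(w/m)+\log(m_*/m)-m_*/m+1.$$
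Hence
$$W\le w\le b+3a,\tag{12}$$
and $W=w$ only if $m=m_*$.

Suppose that $\kappa=0$. Then $x=a/w$ and $y=b/w$ satisfy $y=(1-x)/(1+x)$, with $0<x\le1/\rho$. The function $x^\gamma+y^\gamma$ equals $1$ at $x=0$ and at $x=1/\rho$. Its derivative has the sign of
$$\chi(x)=\log\frac{1+x}{1+y}-(1-\gamma)\log\frac xy.$$
In turn, $\chi'$ has the sign of
$$2x(1-x)-(1-\gamma)(1+2x-x^2).$$
This concave quadratic is negative at $0$ and positive at $1/\rho$, so it changes sign once between them. Since $\chi(0+)=\infty$ and $\chi(1/\rho)=0$, the function $\chi$ is first positive and then negative. Thus $x^\gamma+y^\gamma>1$ on $(0,1/\rho)$. We conclude that
$$W^\gamma\le a^\gamma+b^\gamma\qquad(\kappa=0),\tag{13}$$
with equality only if $a=b=\rho m$.

Fix a large absolute constant $Q$. Consider unbalanced splits with $b\le Qa$, still with $\kappa=0$. The ratio $W/(a+b)$ tends to $0$ as $b/m\to0$, and to $1$ as $b/m\to\infty$. By compactness and (13), there is $\zeta=\zeta(\delta)\in(0,\frac12)$ such that $(1+2\zeta)W^\gamma\le a^\gamma+b^\gamma$ for all these splits.

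Finally, restoring $\kappa$ multiplies $W$ by at most $e^\kappa$, because $\psi(e^\kappa x)\ge\psi(x)+\kappa$.

**Step 2. The potential.** Put $Z_I=W_I^\gamma$ at deep nodes. At any other node, let $j\le d$ be the least depth of an unbalanced node in its subtree, and put
$$Z_I=(1+\zeta4^{-j})W_I^\gamma.$$
We verify (4) in four cases.

*$I$ is deep.* This follows from (13).

*$I$ is balanced but not deep.* One child has index $j-1$, and it accounts for at least $0.4$ of $a^\gamma+b^\gamma$. Both children have weight at least $W/3$. So the right side of (4) is at least
$$3^{-t}(1+1.6\,\zeta4^{-j})e^{-\kappa}W^\gamma.$$
This is at least $Z_I$ when $t$ and $\varepsilon$ are small compared with $\zeta4^{-d}$.

*$I$ is unbalanced and $b\le Qa$.* By (12) and Step 1, the right side of (4) is at least $(4Q)^{-t}(1+2\zeta)e^{-\kappa}W^\gamma$. This is at least $Z_I$ for small $t$ and $\varepsilon$.

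*$b>Qa$.* If the larger child is balanced, then $b\le6m$ by (2). Equation (1) then gives $\log(W/b)\le\log(6/Q)+14$. For large $Q$ we get $W\le b/2$, and the larger child alone proves (4).

Otherwise, the larger child has potential $(1+\zeta)b^\gamma$. If $W\le b$, it again proves (4) alone. If $W>b$, then for $t\le0.1$ and large $Q$, (12) gives
$$W^{\gamma+t}\le b^{\gamma+t}+3ab^{\gamma+t-1}\le b^{\gamma+t}+\tfrac12a^{\gamma+t}.$$
Multiplying by $(1+\zeta)W^{-t}$ proves (4). ∎

### 3.3 Counting silver windows

*Proof of Lemma 2.4.*

**Step 1. Deep nodes are windows.** Let $I$ be deep. By (2), throughout depths $0,\dots,d$ of its subtree, the value of $m$ drops by a factor $\rho(1+O(\delta))$ from parent to child. The corresponding stepsize is $2(m+K)=2m(1+O(\delta))$.

The $2^d-1$ largest steps of $I$ are therefore those at depths below $d$. In chronological order, the $i$th has depth $d-1-\nu(i)$. For small $\delta$, the steps of $I$ form a $(\xi,d)$-silver window of height $(2\rho^{-2}+O(\delta))W_I$.

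**Step 2. A random descent.** Draw a node $J_0$ from $\pi$. From each internal node, move to a child $J$ with probability proportional to $\omega_JZ_J$. For a node $J$ on the resulting path, put
$$\Delta(J)=(Y-\log W_{J_0})_++\sum\left(\log\frac{W_I}{W_{I'}}\right)_+.$$
The sum is over the edges $I\to I'$ from $J_0$ to $J$ for which $I$ is not deep. By (4) and (5),
$$\Pr(\text{the path visits }J)\le B^{-1}Z_Je^{-t\Delta(J)}.\tag{14}$$

Call a leaf ordinary if $T_J\le2(K+m_0)|J|$. Every leaf other than $J_*$ is ordinary, and so is $J_*$ if $T_{J_*}\ge2\lambda$. By hypothesis and (14), the path ends at an ordinary leaf with probability at least $3/4$.

Let $\Delta^*=\Delta(J)+\log W_J$, where $J$ is the final leaf. An ordinary leaf has $W_J\ge1$ and $Z_JW_J^t\le2W_J\le C|J|$. Summing (14) over these leaves gives
$$\mathbb E\big[e^{t\Delta^*}\mathbf 1[\text{the final leaf is ordinary}]\big]\le Cn/B.$$
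Since $\Delta^*\ge0$, this proves $B\le Cn$. By Markov's inequality, the event $\mathcal G=\{\Delta^*\le X\}$ has probability at least $1/2$ for some $X\le C\log(Cn/B)$.

**Step 3. Most levels are crossed at deep nodes.** Say that an edge $I\to I'$ crosses $y$ if $\log W_{I'}<y\le\log W_I$. Every $y\in[0,Y]$ exceeds $\log W_{J_0}$, or is at most the log-weight of the final leaf, or is crossed by an edge of the path. On $\mathcal G$, the levels not crossed from a deep node thus have measure at most $X$.

By Fubini's theorem and Markov's inequality, every $y\in[0,Y]$ outside a set of measure $2X$ is crossed from a deep node with probability at least $1/4$. Fix such a $y$. A deep node $I$ with an edge crossing $y$ satisfies
$$e^y\le W_I\le(\rho+O(\delta))e^y.$$
By Step 1, its height lies in $[e^y/3,e^y]$. By (14), it is visited with probability at most $3e^{\gamma y}/B$.

The maximal such nodes are disjoint, and the path visits one of them with probability at least $1/4$. There are therefore at least $Be^{-\gamma y}/12$ of them. ∎

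## 4 Anytime Inverse Theorem

Following [TFZH26], we examine horizons at which the last step is the largest.

*Proof of Theorem 1.2.* Constants may now depend on $M$. The Huber bound $R_n(H_n)\ge(1+2\sum_{k\le n}h_k)^{-1}$ [YL26a, Fact A.1] and $p'>1$ force the stepsizes to be unbounded. So there are infinitely many record times.

Fix a large record time $n$, write $R=R_n(H_n)$, and build the tree with $\lambda=1$. The root splits into $I=\{1,\dots,n\}$ and the leaf $J_*=\{n+1\}$, for which $T_{J_*}=K+1\ge2\lambda$. Put $\Theta=m_{\rm root}$.

**Step 1. The weight of $I$.** Lemma 2.1 and the split option at the root give
$$V_I\ge\log\Theta-\tfrac12\log R-C.\tag{15}$$
Comparison with the plain option at $I$ gives $\Theta\le CT_I\sqrt R$. The Huber bound then gives $T_I\ge c/R$.

For large $n$, (15) implies $V_I\ge\log\Theta$. Applying (3) with $\theta=\Theta$ yields
$$(T_I-W_I)/\Theta\le\log(W_I/\Theta)\le W_I/\Theta.$$
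Hence
$$W_I\ge T_I/2\ge cn^{p'},\qquad W_I\Theta^{\gamma-1}\ge cT_I^\gamma R^{(\gamma-1)/2}\ge cR^{-(1+\gamma)/2}\ge cn.\tag{16}$$

**Step 2. Above scale $\Theta$, weights are nearly additive.** Define
$$\mu(x)=\min\{x,\sqrt{\Theta x}\},\qquad G(x)=x+8\mu(x).$$
Consider an internal node in the subtree of $I$ with weight $W>64\Theta$ and child weights $a\le b$. Its step satisfies $m\le\Theta$, and (12) gives $b>16\Theta$. We claim that $G(W)\le G(a)+G(b)$.

This is clear if $W\le b$. Otherwise (1) gives
$$W-a-b\le m\,(2+\log(a/m))\le2\sqrt{am}.$$
Together with (12), this shows $W-a-b\le2\mu(a)$. By concavity of $G$ and the inequality $a\sqrt{\Theta/b}\le\mu(a)$,
$$G(W)-G(b)\le(a+2\mu(a))\big(1+4\sqrt{\Theta/b}\big)\le a+8\mu(a)=G(a).$$

**Step 3. Start the descent at scale $\Theta$.** Descend from $I$ along every branch, stopping at the first node that is a leaf or has weight at most $64\Theta$. By Step 2 and $x\le G(x)\le9x$, the stopping nodes have total weight at least $W_I/9$. All leaves together have weight at most $Cn=o(W_I)$. So the stopping nodes of weight at most $64\Theta$ have total weight at least $W_I/10$.

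Let $\pi$ be proportional to weight on these nodes. Since $t\le1-\gamma$, condition (5) holds with $Y=\log\Theta$ and $B=cW_I\Theta^{\gamma-1}$. By (16) and Lemma 2.4,
$$cn\le B\le Cn.$$
The upper bound gives $\Theta^{1-\gamma}\ge cn^{p'-1}$, that is, $\Theta\ge cn^{p'/2}$. The second conclusion of Lemma 2.4, with $y=\log(3\theta)$, completes the proof. ∎

## 5 Concluding Remarks

For nonnegative predetermined stepsizes, binary branching and the ratio $1+\sqrt2$ are consequences of the optimal rate, in both the non-anytime and anytime settings.

A hypothesis that tolerates constant factors must allow exceptional scales. For exactly optimal schedules, one could hope to confine them to the two ends of the range. This, and the exact conjecture of [GSW25], remain open.

It is also open whether our theorems extend to negative stepsizes. The running-maximum reduction of [YL26a] needs gradients that stay constant along backward rays, and the trajectories used here lack that property.

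## References

- [AP25] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Mathematical Programming*, 2025.
- [DVR24] S. Das Gupta, B. P. G. Van Parys and E. K. Ryu. Branch-and-bound performance estimation programming. *Mathematical Programming*, 2024.
- [GSW25] B. Grimmer, K. Shu and A. L. Wang. Composing optimized stepsize schedules for gradient descent. 2025.
- [JCY26] M. Jung, H. Cho and C. Yun. Stronger lower bounds for (non-)anytime acceleration of gradient descent. arXiv:2609.04032.
- [JH26] Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100.
- [LCJW26] Y. Liu, K. Chen, R. Jiang and T. Wang. Optimal recursive composition and dyadic phase laws for gradient descent with predetermined stepsizes. arXiv:2609.11788.
- [MC26] J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.
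- [TFZH26] C.-E. Tsai, I. Fatkhullin, L. Zhang and N. He. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053.
- [YL26a] Y. Ye and K. Liu. Improved gradient descent lower bounds beyond Nesterov. arXiv:2609.02855.
- [YL26b] Y. Ye and K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152.
- [ZJ26] Z. Zhang and R. Jiang. Accelerated gradient descent by concatenation of stepsize schedules. 2026.
- [ZLDC25] Z. Zhang, J. D. Lee, S. S. Du and Y. Chen. Anytime acceleration of gradient descent. COLT, 2025.

## Appendix A. Hard-Function Construction

This appendix proves Lemma 2.1. We use a standard fact. For a finite convex function $\varphi$, the Moreau envelope
$$f(x)=\min_z\{\varphi(z)+\tfrac12\|x-z\|^2\}$$
is convex and $1$-smooth. If $g\in\partial\varphi(z)$, then $\nabla f(z+g)=g$ and $f(z+g)=\varphi(z)+\frac12\|g\|^2$.

A **trajectory** on a block $J=\{l,\dots,r\}$ consists of vectors $x_k,g_k$ with $x_{k+1}=x_k-b_kg_k$ for $l\le k<r$. In this appendix, write
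$$z_k=x_k-g_k,\qquad u=x_l,\qquad w=g_r.$$
We call $u$ the input. An **elbow** is a trajectory with $z_r=0$ and $u,w\ne0$ such that, for all $i,k\in J$:

- **(E1)** $\langle g_i,z_k\rangle\le\langle g_k,z_k\rangle$.
- **(E2)** $\langle u,w\rangle=0$, $\langle g_k,u\rangle\ge0$ and $\langle z_k,w\rangle\ge0$.
- **(E3)** $-0.28\|w\|^2\le\langle g_k,w\rangle\le2\|w\|^2$.
- **(E4)** $s\langle u,z_k\rangle/T_J\le\langle g_k,z_k\rangle$ for all $s\in[-6,0.9]$.

Condition (E1) makes one elbow consistent with a convex function. The other conditions allow elbows to be joined. All are invariant under scaling and linear isometries.

### A.1 Turning with a small loss

**Lemma A.1.** *For every sufficiently small $\beta>0$ there is $S_0$ with the following property. Let $\vartheta=0$, or let $\vartheta\in[0,\pi/2]$ and $S_J\ge S_0$. Then $J$ has a planar trajectory with $z_r=0$ such that:*

1. *$1\le\|g_k\|\le1+2\beta^2$, (E1) holds, and $\langle g_k,z_k\rangle\ge\|z_k\|$.*
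2. *With signed angles measured from $w$, the angle of $u$ is $\vartheta$, the angle of each $g_k$ lies in $[0,\vartheta+2\beta^2]$, and the angle of each nonzero $z_k$ lies in $[-2\beta^2,\vartheta]$.*

*Proof.* Fix a unit vector $e$, and for now measure angles from $e$. Choose a unit vector $n_r$ with angle $\alpha_r\in[\pi/8,\pi]$, and put $v_r=(1+\beta^2)n_r$. Going backward, define
$$\bar v_k=v_{k+1}-\beta^2b_ke,\qquad n_k=\bar v_k/\|\bar v_k\|,\qquad v_k=\bar v_k+(1+\beta^2)b_kn_k.$$
Set $x_k=v_k-\beta^2e$ and $g_k=(1+\beta^2)n_k-\beta^2e$. These vectors form a trajectory, and
$$b_k\le\|v_k\|-\|v_{k+1}\|\le(1+2\beta^2)b_k.\tag{17}$$
Thus $z_k=(\|v_k\|-1-\beta^2)n_k$ is a nonnegative multiple of $n_k$, which proves part 1.

The angle $\alpha_k$ of $n_k$ does not decrease as $k$ decreases, and it stays at most $\pi$. The angles of $g_k$ and $x_k$ lie in $[\alpha_k,\alpha_k+2\beta^2]$, and that of $g_k$ is increasing in $\alpha_k$. So part 2 holds with $\vartheta$ equal to the angle from $w$ to $u$. This angle is continuous in $\alpha_r$ and vanishes at $\alpha_r=\pi$.

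Now take $\alpha_r=\pi/8$, and suppose that $\alpha_l\le3\pi/4$. The law of sines and (17) give
$$\alpha_k-\alpha_{k+1}\ge\frac{\beta^2b_k\sin\alpha_k}{\|v_{k+1}\|}\ge\frac{\beta^2}{4}\log\frac{\|v_k\|}{\|v_{k+1}\|}.$$
Summing yields $\pi\ge\frac{\beta^2}4\log(S_J/2)$, which fails for large $S_J$. Hence for $S_J\ge S_0$ we have $\alpha_l>3\pi/4$, and the angle from $w$ to $u$ exceeds $\pi/2$. The intermediate value theorem completes the proof. ∎

We have $\|u\|\le(1+2\beta^2)T_J$, because $u=\sum_{k<r}b_kg_k+g_r$. For $\vartheta=\pi/2$, parts 1 and 2 give (E1)–(E4), together with the stronger bound
$$\langle g_k,w\rangle\ge-3\beta^2\|w\|^2.\tag{18}$$
For negative $s$ in (E4), use $\langle u,z_k\rangle\ge-2\beta^2\|u\|\|z_k\|$. We call this elbow a **bend**.

### A.2 Turning without loss

Suppose that three steps divide $J$ into four sub-blocks. Let $\mu_1,\mu_2,\mu_3$ be these steps minus one. Let $A_1,\dots,A_4$ be the step sums of the sub-blocks plus one. Consider the five selections
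$$\sigma=\varnothing,\ \{2\},\ \{1,2\},\ \{2,3\},\ \{1,2,3\}.$$

Each selection cuts $J$ into pieces and defines a scalar trajectory starting at $1+S_J$. On each piece the gradient is constant. It equals the entry point divided by one plus the step sum of the piece. Thus $z$ vanishes at the end of each piece, and elsewhere $zg\ge0$. Let $G_\sigma$ be the last gradient divided by $1+S_J$.

A scalar trajectory need not come from a convex function. A suitably weighted direct sum of the five does.

**Lemma A.2.** *There is $\delta_0\in(0,1/100]$ with the following property. Suppose that, coordinatewise, $(A_1,A_2,A_3,A_4,\mu_1,\mu_3)/\mu_2$ is within $\delta_0$ of $(1,1,1,1,1/\rho,1/\rho)$, and $(P,P')$ is within $\delta_0$ of $(0.86,0.37)$. Then there are probabilities $q_\sigma$ that select steps $1,2,3$ with probabilities $P',P,P'$, and an elbow on $J$ with*
$$\log\frac{\|w\|}{\|u\|}\ge\sum_\sigma q_\sigma\log|G_\sigma|.$$

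*Proof.* At the central parameter values, normalized by $\mu_2=1$, the starting point is $\rho^2$. The gradients $g^{(j)}$ on the four sub-blocks, and our choice of weights, are as follows.

| | $\varnothing$ | $\{2\}$ | $\{1,2\}$ | $\{2,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|---|
| $g^{(1)}$ | $1$ | $\rho$ | $\rho^2$ | $\rho$ | $\rho^2$ |
| $g^{(2)}$ | $1$ | $\rho$ | $-\rho$ | $\rho$ | $-\rho$ |
| $g^{(3)}$ | $1$ | $-1$ | $1$ | $-\rho$ | $\rho$ |
| $g^{(4)}$ | $1$ | $-1$ | $1$ | $1$ | $-1$ |
| $q_\sigma$ | $0.14$ | $0.31$ | $0.18$ | $0.18$ | $0.19$ |

In general, determine $q$ from five linear equations: total mass one, the three marginals, and $\sum q_\sigma G_\sigma=0$. The first four equations have kernel spanned by $(0,1,-1,-1,1)$. This vector is not orthogonal to the row $g^{(4)}$. So near the center, $q$ is unique, continuous and positive.

Regard the five trajectories as one trajectory in $\mathbb R^5$, with the inner product weighted by $q$. Then $\langle u,w\rangle=0$ and $\|w\|^2/\|u\|^2=\sum q_\sigma G_\sigma^2$. Jensen's inequality gives the claimed bound.

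It remains to verify (E1)–(E4). Strict inequalities need only be checked at the center. There, to two decimals,
$$
\big(\langle g^{(i)},g^{(j)}\rangle\big)=
\begin{pmatrix}15.57&-2.21&2.07&-0.23\\-2.21&5.15&-3.20&-0.15\\2.07&-3.20&2.79&-0.26\\-0.23&-0.15&-0.26&1\end{pmatrix},
$$
and the values $\langle g^{(j)},u\rangle/\|u\|$ are $3.48,\ 0.43,\ 0.03,\ 0$.

*Conditions (E2) and (E3).* These values give (E3) and $\langle g_k,u\rangle\ge0$. In the fourth sub-block, $z_k$ is a nonnegative multiple of $w$. In the others, $u-z_k$ is a nonnegative combination of $g^{(1)},g^{(2)},g^{(3)}$, each of which has negative inner product with $w$. In both cases $\langle z_k,w\rangle\ge0$.

*Condition (E4).* Each $z_k$ is a nonnegative combination of the $g^{(j)}$, so $\langle u,z_k\rangle\ge0$. In every coordinate, $|g_k|\ge0.9$ and $g_kz_k\ge0$. Hence $\langle g_k,z_k\rangle\ge0.9\langle u,z_k\rangle/(1+S_J)$, which implies (E4).

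*Condition (E1).* In sub-block $j$ we have $z_k=z^{(j)}+sg^{(j)}$ with $s\ge0$, where $z^{(j)}$ is the last $z$ of that sub-block. The Gram matrix shows $\langle g^{(j)}-g^{(i)},g^{(j)}\rangle>0$ for $i\ne j$. So it suffices to check $\langle g^{(j)}-g^{(i)},z^{(j)}\rangle\ge0$. The coordinate $\varnothing$ always contributes zero.

- For $j=2$ and $j=4$, all other coordinates of $z^{(j)}$ vanish.
- For $j=1$, only $\{2\}$ and $\{2,3\}$ contribute. In both, $z^{(1)}>0$ and $g^{(1)}=g^{(2)}>\max\{g^{(3)},g^{(4)}\}$.
- For $j=3$, only $\{2\}$ and $\{1,2\}$ contribute. In both, $g^{(3)}=g^{(4)}$ and $z^{(3)}=(\mu_3+A_4)g^{(3)}$, while $g^{(2)}$ has the opposite sign. This settles $i=2,4$. For $i=1$, the central value is a positive multiple of $0.31(1+\rho)+0.18(1-\rho^2)>0.18$. ∎

### A.3 Exiting into a new coordinate

Set $K=(1+S_0)/\beta^2$. We construct a trajectory, called an **exit**, on an arbitrary block $J$.

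Apply Lemma A.1 with $\vartheta=\pi/2-\beta-2\beta^2$ if $S_J\ge S_0$, and with $\vartheta=0$ otherwise. Choose orthonormal vectors $e_{\rm in}$ and $-e_{\rm out}$ at angles $\pi/2-\beta$ and $-\beta$ from $w$. Then
$$\langle g_k,e_{\rm in}\rangle\ge\sin\beta,\qquad\langle g_k,e_{\rm out}\rangle\le0,\qquad\langle w,-e_{\rm out}\rangle\ge\cos\beta.$$
Also $\langle z_k,e_{\rm in}\rangle\ge0$ and $\langle z_k,e_{\rm out}\rangle\le0$. In both cases, $\tau:=-\langle x_l,e_{\rm out}\rangle$ lies in $[0,3\beta^2T_J]$.

Translate all points by $8\beta T_Je_{\rm in}+\tau e_{\rm out}$, keeping the same notation. The input $u$ is now a positive multiple of $e_{\rm in}$, with $\|u\|\le(1+9\beta)T_J$. Every $x_k$ and $z_k$ has nonnegative $e_{\rm in}$-coordinate, and $e_{\rm out}$-coordinate at most $\tau$. Define
$$\ell_k(z)=4\beta T_J\sin\beta+\langle g_k,z-z_r\rangle.$$
For small $\beta$,
$$\ell_k(0)\le0,\qquad\ell_i(z_k)\le\ell_k(z_k),\qquad\ell_k(z_k)\ge\frac{\beta}{3}\,\frac{\langle u,z_k\rangle}{T_J}\ge0.\tag{19}$$
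The first inequality follows from $4\beta\sin\beta\ge3\beta^2(1+2\beta^2)$. The second is (E1) before translation. The third follows from
$$\ell_k(z_k)\ge4\beta T_J\sin\beta+\|z_k-z_r\|\ge\tfrac12\sin\beta\,\langle e_{\rm in},z_k\rangle.$$

The step $b_r$ following $J$ raises the $e_{\rm out}$-coordinate to $\tau+(b_r-1)|\langle w,e_{\rm out}\rangle|$.

For the block containing $n+1$, we use a **terminal** trajectory instead, with $g_k=u/T_J$ and $\ell_k(z)=\langle g_k,z\rangle$. It satisfies (19), and
$$\ell_{n+1}(z_{n+1})\ge\lambda\|u\|^2/T_J^2.\tag{20}$$
On elbows we also put $\ell_k(z)=\langle g_k,z\rangle$.

### A.4 Assembling the hard function

*Proof of Lemma 2.1.* Choose $\beta$ small enough for the preceding constructions, with $\beta\le1/27$ and $(1+9\beta)/\cos\beta\le e^{\varepsilon/9}$. This fixes $S_0$ and $K$. For large $m_0$, every regular node not containing $n+1$ satisfies the hypothesis of Lemma A.2, and its four sub-blocks have step sums at least $S_0$.

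**Step 1. Choose the blocks.** Unfold the recursion for $V_{\rm root}$. It partitions the iterates into plain and mixed blocks, separated by selected long steps. Let $N$ be the number of plain blocks plus the number of weak splits used.

A *run* is a maximal sequence of consecutive mixed blocks with no weak split between them. There are at most $N+1$ runs. In each run, take the last two blocks, or the only block, and replace each by the plain blocks of its cheapest selection among the five. The ideal cost does not increase, and there are now at most $9(N+1)$ plain blocks.

The blocks can now be grouped into **chains** of two kinds:

- a single plain block;
- one or more mixed blocks, followed by the first two plain blocks created from the same run.

Inside a chain, every separating split is non-weak. So the step $b$ preceding a non-initial block $J$ of a chain satisfies
$$b-1\ge T_J/3.\tag{21}$$

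Use Lemma A.2 on the mixed blocks, and a bend on the plain block immediately after them. On the last block of each chain use an exit, except that the final chain ends with a terminal trajectory.

**Step 2. Realize one chain.** An elbow with last gradient $w$, followed by a step $b$, leads to the point $-(b-1)w$. Scale the next trajectory, together with its functions $\ell_k$, and embed it so that this point is its input. Place all its directions orthogonal to that input in new dimensions. By (E2), the spaces of nonadjacent blocks are then orthogonal.

We claim that
$$\max\{0,\ell_i(z_k)\}\le\ell_k(z_k)\quad\text{for all $i,k$ in the chain}.\tag{22}$$
Within a block, this follows from (E1), (E4) and (19). For nonadjacent blocks, $\ell_i(z_k)=\ell_i(0)\le0$.

Now consider an elbow with last gradient $w$, followed by a block $J$ with input $u=-(b-1)w$. If $k$ is in the elbow and $i\in J$, then
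$$\ell_i(z_k)\le\frac{\langle g_i,w\rangle\langle z_k,w\rangle}{\|w\|^2}\le0,$$
because $\langle g_i,u\rangle\ge0$ and $\langle z_k,w\rangle\ge0$. If $i$ is in the elbow and $k\in J$, then
$$\ell_i(z_k)=s\,\frac{\langle u,z_k\rangle}{T_J},\qquad s=-\frac{\langle g_i,w\rangle}{\|w\|^2}\cdot\frac{T_J}{b-1}.$$
By (E3) and (21), $s\in[-6,0.84]$. If $J$ carries an elbow, (E4) applies. Otherwise the preceding elbow is a bend, so (18) gives $s\le9\beta^2\le\beta/3$, and (19) applies. This proves (22).

Let $\varphi=\max\{0,\max_k\ell_k\}$. By (22), $g_k\in\partial\varphi(z_k)$.

If the chain ends with an exit, let $y$ be the $e_{\rm out}$-coordinate and $\tau$ the scaled threshold. The function $\varphi$ is nonincreasing in $y$. Replace $\varphi(\cdot,y)$ by $\max\{\varphi(\cdot,y),\varphi(\cdot,\tau)\}$. This preserves convexity and the subgradients at the $z_k$, all of which have $y\le\tau$.

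Let $f$ be the Moreau envelope of $\varphi$. Call the coordinate along the first input of the chain its input coordinate. Then:

- **(a)** $\nabla f(x_k)=g_k$. Every $x_k$ has nonnegative input coordinate and satisfies $y\le\tau$.
- **(b)** $f\ge0$, and $f$ vanishes when the input coordinate is nonpositive and all other coordinates are zero.
- **(c)** $\partial_yf=0$ whenever $y\ge\tau$.

For (a), note that in the first elbow each $x_k$ is a nonnegative combination of gradients, and later blocks are orthogonal to the first input. For (b), every $\ell_k$ has $\ell_k(0)\le0$ and is nondecreasing in the input coordinate. For (c), $f$ does not depend on $y$ in the half-space $y\ge\tau$.

**Step 3. Couple the chains.** Let $f_i$, $y_i$ and $\tau_i$ belong to chain $i$. Add one coordinate $y_0$ and put $\tau_0=0$. Identify the input coordinate of chain $i$ with $y_{i-1}-\tau_{i-1}$, and keep all other coordinates separate. Scale the first chain to have input length $1$. Scale each later chain so that its input length equals the excess of $y_{i-1}$ over $\tau_{i-1}$ produced by the preceding exit and selected step.

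Define $F=\frac12\sum_if_i$. The odd-indexed terms depend on disjoint sets of coordinates, and so do the even-indexed terms. Hence $F$ is convex and $1$-smooth. By (b), its minimum is $F(0)=0$.

Start with $y_0=1$ and all other coordinates zero. GD on $F$ with steps $h_k$ is GD on $\sum_if_i$ with steps $b_k$. By induction, the coordinates of chain $i$ follow the prescribed trajectory during its blocks. Indeed, (a) and (b) show that all later terms have zero gradient. The only earlier term sharing a coordinate with chain $i$ is $f_{i-1}$, and (a) and (c) show that it does not move that coordinate.

**Step 4. Evaluate the last iterate.** A nonterminal plain block $J$, followed by a selected step $b=m+K$, multiplies the input length by at least $e^{-\varepsilon/9}m/T_J$.

For a mixed block, each $-\log|G_\sigma|$ is at most the ideal cost of the selection $\sigma$, because $K\ge1$. By Lemma A.2, a mixed block and the following step therefore multiply the input length by at least $me^{-v}$, where $v$ is the mixed value.

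The total ideal cost is at most $V_{\rm root}-N\varepsilon$, and the plain blocks lose at most $(N+1)\varepsilon$. So the terminal block has
$$\|u\|/T_J\ge\exp(-V_{\rm root}-\varepsilon).$$
By (20) and the nonnegativity of the other terms,
$$R_n(H)\ge2F(x_{n+1})\ge\lambda\exp(-2V_{\rm root}-2\varepsilon).\qquad∎$$
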